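# The Price of Model Selection with General Function Approximation: Optimal Oracle Inequalities for Bandits and MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection among nested function classes in bandits, and among nested families of transition kernels in episodic MDPs. Class $m$ has eluder dimension $d_m$, metric entropy $h_m$ and unknown approximation error $\varepsilon_m$. We assume neither separability nor realizability, and we determine, up to logarithmic factors, which regret guarantees can hold for all classes at once.

For bandits, regrets $p_1\le\dots\le p_M$ are simultaneously attainable on the classes exactly when $p_ip_j\gtrsim h_id_jT$ for all $i\le j$. For each such vector we also find the optimal dependence on the approximation error. For MDPs of fixed episode length, the condition becomes $p_1p_j\gtrsim h_jd_jT$.

When $h_m\asymp d_m$, an oracle pays $d_m\sqrt T$ for class $m$. The optimal adaptive learner pays $d_m\sqrt T$ in realizable bandits, $d_m^{5/4}\sqrt T$ if it must also match the oracle's dependence on $\varepsilon_m$, and $d_m^2\sqrt T$ in MDPs.

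## 1 INTRODUCTION

In supervised learning, model selection is summarized by an *oracle inequality*: one procedure does about as well as the class with the best sum of complexity and approximation error. We ask for the correct form of this inequality in reinforcement learning with general function approximation.

Our starting point is the work of Ghosh and Ray Chowdhury [1]. They consider nested classes of reward functions for bandits and of transition kernels for MDPs. In both settings they match the $\tilde O(\sqrt{d^*h^*T})$ regret of an oracle that knows the smallest correct class [2,3], up to an additive term. Their result needs three things:

- Some class contains the true model.
- Every model in an incorrect class is bounded away from the truth at every input (separability).
- The additive term may depend on the entropy of the largest class.

They leave the removal of separability open.

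Without separability, the best general guarantees we know of treat the base learners as black boxes [4,5,6,7]. These methods square the complexity, giving regret of order $d_mh_m\sqrt T$. Some loss is known to be necessary [7,8,9]. The known lower bounds do not say how that loss divides between eluder dimension and entropy, or how it interacts with approximation error.

The first part of this paper answers these questions for bandits, and the second for MDPs. The two settings behave alike under separability, but they have different answers without it.

### 1.1 Our Contributions

We characterize all attainable guarantees in terms of $(d_m,h_m)_{m\le M}$. The table shows the case $h_m\asymp d_m$, where the smallest class has polylogarithmic complexity and must receive regret $\tilde O(\sqrt T)$. Each of the last three rows has matching upper and lower bounds.

| Setting | Optimal guarantee for class $m$ |
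|---|---|
| Oracle that is told $m$ | $d_m\sqrt T+\sqrt{d_m}\,\varepsilon_mT$ |
| Bandits, guarantee required only if $\varepsilon_m=0$ | $d_m\sqrt T$ |
| Bandits, oracle inequality | $d_m^{5/4}\sqrt T+\sqrt{d_m}\,\varepsilon_mT$ |
| MDPs, with or without realizability | $d_m^{2}\sqrt T+\sqrt{d_m}\,\varepsilon_mT$ |

The three exponents have a common explanation. A learner that trusts a small class must still check whether a larger class contains a better decision.

1. In a bandit it can repeat an arm. The check then costs the eluder dimension of the *large* class times the entropy of the *small* one.
2. A little approximation error can imitate the signal being checked for. The entropy of the large class is then charged, but the bias term absorbs part of the cost.
3. In an MDP, states need not repeat. The entropy of the large class is charged even when the small class is exactly correct.

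Our results are information-theoretic, and we do not claim computational efficiency.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $c,C$ for universal positive constants. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Given a confidence level $\delta$, set $\iota=\lceil C_0\log(2T/\delta)\rceil$ for a large constant $C_0$. The notation $\tilde O$ hides powers of $\iota$ only.

### 1.2 Related Work

**Model selection in online learning.** Corralling [4] and regret balancing [5,6] are the standard general methods. Lee et al. [10] give a $T^{2/3}$ guarantee for RL. Pareto frontiers are known for unstructured bandits [8], for finite-armed linear bandits [9], and for contextual policy classes [7]. The tight stochastic lower bound in [7] is for proper algorithms. Each of these frontiers involves one complexity parameter per class.

**Misspecification.** For a single linear class, the term $\sqrt d\,\varepsilon T$ is necessary [11] and is attainable without knowing $\varepsilon$ [12,13]. Krishnamurthy, Propp and Athey [14] obtain bias–variance guarantees for finite-armed contextual bandits, under structural conditions on the hierarchy.

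**Techniques we build on.** Querying a specifying set for a majority vote, and halving the candidates after each mistake, comes from exact learning [15,16]. Testing many points coarsely and few points finely is Levin's work investment strategy [17]. Karnin [18] uses the gap between verifying and learning in structured bandits. Visiting large classes first, at coarse accuracy, follows [9,19].

Our lower bounds use a safe arm as in [8], a hidden peak as in [11], random contexts as in [7], and small-bias signs [20]. The new points are that these can be combined in a class of small eluder dimension, and that the resulting bounds are tight.

## 2 Model Selection in Functional Multi-armed Bandits

In round $t\le T$ the learner picks an arm $x_t$ from a set $\mathcal X$ and observes $y_t=f^*(x_t)+\eta_t$. The horizon $T$ is known.

**Assumption 1 (Bounded means, sub-Gaussian noise).** The function $f^*$ and all hypotheses take values in $[0,1]$. Given the past and $x_t$, the noise $\eta_t$ has mean zero and is $1$-sub-Gaussian.

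**Regret.** We measure performance by $\mathcal R_T=\sum_{t=1}^T(\sup f^*-f^*(x_t))$.

### 2.1 Model Selection Objective

**Definition 1 (Eluder dimension [2]).** A point $x$ is *$\alpha$-independent* of $x_1,\dots,x_n$ if some $f,f'\in\mathcal F$ satisfy $\sum_i(f-f')^2(x_i)\le\alpha^2$ and $|f-f'|(x)>\alpha$. The dimension $\dim_{\mathcal E}(\mathcal F,\alpha)$ is the largest length of a sequence in which, for some $\alpha'\ge\alpha$, each term after the first is $\alpha'$-independent of its predecessors.

A hierarchy $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ has *complexity $(d,h)$* if $d$ and $h$ are nondecreasing sequences of numbers at least $1$ and
$$\dim_{\mathcal E}(\mathcal F_m,1/T)\le d_m,\qquad \log\mathcal N(\mathcal F_m,1/T,\|\cdot\|_\infty)\le h_m .$$
The learner knows the hierarchy and $(d,h)$. It does not know the approximation errors
$$\varepsilon_m=\inf_{f\in\mathcal F_m}\|f-f^*\|_\infty,$$
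none of which need vanish. Entropy exceeds eluder dimension by at most a logarithmic factor (Lemma 3), so $h_m\le d_m$ is the relevant range.

A *target* is a vector $0<p_1\le\dots\le p_M\le T/100$. A class with a larger target can be discarded, since $\mathcal R_T\le T$.

**Definition 2.** A target is *attainable* if every hierarchy of complexity $(d,h)$ admits an algorithm with $\mathbb E\mathcal R_T\le p_m$ whenever $f^*\in\mathcal F_m$. It is *robustly attainable* if the algorithm can be chosen so that, for every $f^*$,
$$\mathbb E\mathcal R_T\le\min_m\big\{p_m+\sqrt{d_m}\,\varepsilon_mT\big\}.$$

We will show that these notions are governed by the conditions
$$p_ip_j\ge h_id_jT\quad\text{for all } i\le j,\tag{B1}$$
$$p_j\Big(p_1+\sqrt{d_1/d_j}\;p_j\Big)\ge h_jd_jT\quad\text{for all } j.\tag{B2}$$

### 2.2 Algorithm: Audited Bandit Learning (`AuBL`)

We first thin the hierarchy. Among classes with the same triple $(\lceil\log_2d_m\rceil,\lceil\log_2h_m\rceil,\lceil\log_2p_m\rceil)$, keep only the largest. Under (B1) all three sequences are monotone and lie in $[1,T]$, so $M=O(\iota)$ classes remain.

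The algorithm holds an incumbent arm and a lower bound $v$ on its mean. Each class may *challenge* the incumbent by trying to improve on $v$ by $\Delta$. Execution stops when the $T$ rounds are used up.

**Algorithm 1 (`AuBL`).** Input: the hierarchy, a target $p$, and $\delta$.

1. Set $v=0$ and choose any incumbent.
2. For each dyadic $\Delta\ge p_1/T$ in decreasing order, and each $j$ with $p_j\le\Delta T$, do the following six times. Run $\mathsf{Challenge}(j,v,\Delta)$. If it returns an arm, make that arm the incumbent and increase $v$ by $\Delta$.
3. Play the incumbent in all remaining rounds.

A challenge has *tolerance* $\tau=\tau_\Delta$, where
$$\tau_\gamma=\frac{\gamma}{100\,\iota\sqrt{d_j}} .$$
It repeatedly forms a predictor $\hat f$ and audits it.

**Algorithm 2 ($\mathsf{Challenge}(j,v,\Delta)$).** For each $i\le j$, take a minimal $1/T$-cover $G_i$ of $\mathcal F_i$ by $[0,1]$-valued functions. The *candidates* are the disjoint union of these covers, and each member of $G_i$ has weight $1/(M|G_i|)$. While candidates remain, repeat at most $\lfloor\log_2(M\exp(h_j))\rfloor+1$ times:

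1. Let $\hat f$ be the pointwise weighted median of the remaining candidates, and audit it.
2. If the audit returns an arm, return that arm. If it passes, stop.
3. If it raises an upward alarm at $x$, delete all candidates with $f(x)\le\hat f(x)$. After a downward alarm, delete those with $f(x)\ge\hat f(x)$.

To *check $x$ at precision $a$*, pull $x$ for $\lceil\iota/a^2\rceil$ rounds and let $\bar y$ be the average reward. The check raises an upward alarm if $\bar y>\hat f(x)+2a$, and a downward alarm if $\bar y<\hat f(x)-2a$.

The audit checks only a few arms, which are supplied by the following fact (Lemma 4). For every $Y\subseteq\mathcal X$ and $\gamma\ge2/T$ there is a *witness set* $W\subseteq Y$ with $|W|\le d_j+1$ such that
$$f\in\mathcal F_j,\quad\sum_{x\in W}(f-\hat f)^2(x)\le\gamma^2/9\quad\Longrightarrow\quad\sup_Y|f-\hat f|\le\gamma.\tag{1}$$

**Algorithm 3 (Audit).** The audit ends at its first alarm.

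- **A.** If some arm has $\hat f(x)\ge v+4\Delta$, check it at precisions $1,\frac12,\dots,\Delta$ and then return it.
- **B.** Otherwise, do the following for each dyadic $\gamma\ge\Delta$.
  - Take a witness set $W_\gamma$ for $Y_\gamma=\{x:\hat f(x)\ge v-2\gamma\}$ at scale $\gamma$, and order it uniformly at random.
  - For each dyadic $a\ge\tau_\gamma$ in decreasing order, check the first $\min\{|W_\gamma|,\lceil a^2/\tau_\gamma^2\rceil\}$ arms at precision $a$.

  If no check raises an alarm, the audit *passes*.

### 2.3 Performance Guarantee of `AuBL`

Define the *cost* of a challenge as $\sum_t(v+12\Delta-f^*(x_t))$, summed over its rounds.

**Lemma 1 (Guarantee of a challenge).** Suppose (B1) holds and $T\ge(200\iota)^2$. With probability at least $1-\delta$, every challenge run by `AuBL` has the following properties.

- **(C1)** Any arm it returns has mean at least $v+\Delta$.
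- **(C2)** If $\varepsilon_j\le\tau/2$ and it ends without returning an arm, then $\sup f^*\le v+6\Delta$.
- **(C3)** Its cost is at most $\tilde O(h_jd_j/\Delta)$. If $\varepsilon_i\le\tau/2$ for some $i\le j$, its cost is at most $\tilde O(h_id_j/\Delta)$. Both bounds also hold if the horizon interrupts it.

The effect of approximation error is described by the function
$$\Psi_p(\varepsilon)=\max\Big\{\frac{h_jd_jT}{p_j}\;:\;p_j\le\sqrt{d_j}\,\varepsilon T\Big\},\qquad\max\emptyset=0 .$$

**Theorem 1 (Regret of `AuBL`).** If $p$ satisfies (B1), then for every $f^*$, with probability at least $1-\delta$,
$$\mathcal R_T\le\tilde O\Big(\min_m\big\{p_m+\sqrt{d_m}\,\varepsilon_mT+\Psi_p(200\,\iota\,\varepsilon_m)\big\}\Big).$$

The next theorem shows that condition (B1) and both approximation terms are necessary.

**Theorem 2 (Matching lower bounds).** Suppose $T\ge C$ and $C\log T\le h_m\le d_m$ for all $m$. Let $p$ be a target. For each statement below, and each choice of its parameters, there is a hierarchy of complexity $(d,h)$ with finitely many arms and Bernoulli rewards for which it holds.

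- **(a)** Let $i\le j$. Any algorithm with expected regret at most $p_j$ on $\mathcal F_j$ has expected regret at least $c\,h_id_jT/(p_j\log T)$ on some $f^*\in\mathcal F_i$.
- **(b)** Any algorithm with expected regret at most $p_j$ on $\mathcal F_j$ has expected regret at least $c\,h_jd_jT/(p_j\log T)$ on some $f^*\in\mathcal F_j$ with $\varepsilon_1\le Cp_j/(T\sqrt{d_j})$.
- **(c)** Let $\varepsilon>0$. Any algorithm has expected regret at least $cT\min\{1,\sqrt{d_m}\,\varepsilon\}$ on some $f^*$ with $\varepsilon_m\le\varepsilon$.

Part (b) forces regret $c\,\Psi_p(\varepsilon)/\log T$ within distance $C\varepsilon$ of the smallest class. Part (c) is the phenomenon of [11], included for completeness.

**Corollary 1 (Characterization).** In the range of Theorem 2, and up to logarithmic factors, a target is attainable if and only if (B1) holds. It is robustly attainable if and only if (B1) and (B2) hold.

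**Corollary 2 (Two optimal tunings).** Suppose $h_m\le d_m$ for all $m$. With probability at least $1-\delta$, the choice $p_m=d_m\sqrt T$ gives
$$\mathcal R_T\le\tilde O\Big(\min_m\big\{d_m\sqrt T+\varepsilon_m^2T^{3/2}\big\}\Big),$$
and the choice $p_m=(d_m+d_m^{3/4}h_m^{1/2})\sqrt T$ gives
$$\mathcal R_T\le\tilde O\Big(\min_m\big\{(d_m+d_m^{3/4}h_m^{1/2})\sqrt T+\sqrt{d_m}\,\varepsilon_mT\big\}\Big).$$
In the range of Theorem 2, suppose $d_1$ is polylogarithmic in $T$ and $p_1=\tilde O(\sqrt T)$ is required. Then these are, respectively, the smallest attainable and the smallest robustly attainable targets, up to logarithmic factors.

**Remark 1 (When separability can be dropped).** The oracle rates $p_m=\sqrt{d_mh_mT}$ satisfy (B1) exactly when $d_m/h_m$ is nonincreasing. In that case the leading term of [1] is attainable with no separability and no dependence on the largest class. If the ratio grows by more than logarithmic factors, some assumption is necessary.

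**Remark 2 (Efficiency against robustness).** Let $h_m\asymp d_m$. The first tuning matches the oracle on every class, but its bound is vacuous at $\varepsilon_1=T^{-1/4}$, where the oracle has regret about $T^{3/4}$. By Theorem 2(b), this is unavoidable when the $d_m$ run through all scales. Matching the oracle's bias term costs exactly a factor $d_m^{1/4}$ in the complexity term, even if the largest class is realizable.

## 3 Model Selection in Markov Decision Processes

We use the setting of [1,3]. There are $K$ episodes of length $H$, and $T=KH$. The initial state $s_1$ is fixed, the reward $r(s,a)\in[0,1]$ is known, and the kernel $P^*$ is unknown. The regret is
$$\mathcal R(T)=\sum_{k\le K}\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$
As in those works, we assume the usual measurability conditions and that the optimizers below exist.

The learner is given families of kernels $\mathcal P_1\subseteq\dots\subseteq\mathcal P_M$. Let $\mathcal V_m$ be the set of optimal value functions of kernels in $\mathcal P_m$, over all steps. Let $\mathcal M_m$ consist of the functions $f_P(s,a,V)=(PV)(s,a)$ on $\mathcal S\times\mathcal A\times\mathcal V_m$, for $P\in\mathcal P_m$. Write $\|P-P'\|_{\infty,1}=\sup_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$.

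The hierarchy has complexity $(d,h)$ if
$$\dim_{\mathcal E}(\mathcal M_m,1/T)\le d_m,\qquad\log\mathcal N(\mathcal P_m,1/T,\|\cdot\|_{\infty,1})\le h_m .$$
Set $\varepsilon_m=\inf_{P\in\mathcal P_m}\|P-P^*\|_{\infty,1}$. Targets now satisfy $p_M\le K/100$, and the relevant condition is
$$p_1p_j\ge h_jd_jK\quad\text{for all } j.\tag{M}$$

### 3.1 Algorithm: Challenges for Reinforcement Learning

Divide returns by $H$, so that they lie in $[0,1]$. Run Algorithm 1 with episodes in place of rounds and mixtures of policies in place of arms. Only the challenge changes.

**The base algorithm.** We use `UCRL-VTR` [3]. It fits $\hat P\in\mathcal P_j$ by least squares, regressing each observed next-state value $V(s')$ on $f_P(s,a,V)$. It then plays the optimal policy of the most optimistic kernel $P$ that satisfies $\sum(f_P-f_{\hat P})^2\le\beta$ on its past data. The optimal value functions of that kernel are the regression targets for the episode.

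**The challenge.** Put $\kappa=CH^2\iota$ and
$$\tau=\frac{\Delta}{\kappa\sqrt{d_j}},\qquad n=\Big\lceil\frac{\kappa^2d_jh_j}{\Delta^2}\Big\rceil,\qquad\beta=8nH^3\tau^2+C'H^2(h_j+\iota),$$
where $C'$ and then $C$ are chosen large enough.

Run a fresh copy of `UCRL-VTR` on $\mathcal P_j$ for $n$ episodes. Abort if the running sum of $v$ minus the observed return exceeds $2n\Delta$. If the run finishes with average return at least $v+2\Delta$, return the uniform mixture of its policies.

### 3.2 Performance Guarantee and Optimality

**Lemma 2 (Guarantee of a challenge).** With probability at least $1-\delta$, every challenge satisfies (C1) and (C2), with normalized policy values in place of means. Its cost is $O(\kappa^2h_jd_j/\Delta)$.

**Theorem 3 (Oracle inequality for MDPs).** If $p$ satisfies (M), then for every $P^*$, with probability at least $1-\delta$,
$$\mathcal R(T)\le\mathrm{poly}(H)\cdot\tilde O\Big(\min_m\big\{p_m+\sqrt{d_m}\,\varepsilon_mK\big\}\Big).$$

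In the realizable case this is the trade-off of regret balancing [5,6]. The main result of this section is that it cannot be improved.

**Theorem 4 (Matching lower bound).** Suppose $K\ge C$, $j\ge2$, $C\log K\le h_j\le d_j$ and $p_j\le K/100$. There is a hierarchy of finite MDPs with $H=3$, complexity $(d,h)$ and $\mathcal P_1=\{P_0\}$ with the following property. Any algorithm with expected regret at most $p_j$ on $\mathcal P_j$ has expected regret at least
$$\frac{c\,h_jd_jK}{p_j\log K}$$
on $P_0$.

**Remark 3 (Bandits and MDPs differ).** For $H=3$, condition (M) characterizes both attainability and robust attainability, up to logarithmic factors. The oracle rates satisfy it only when all the products $d_mh_m$ are comparable. So the MDP guarantee of [1] cannot hold for general hierarchies without an added assumption, even when $h_m\asymp d_m$ and the bandit guarantee does.

## 4 Conclusion

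We have determined the worst-case price of model selection in terms of eluder dimension and metric entropy, for bandits and MDPs, with and without realizability. Particular hierarchies may allow better guarantees than the worst case. Computationally efficient audits and the optimal dependence on $H$ remain open.

## References

1. A. Ghosh, S. Ray Chowdhury. Model selection in reinforcement learning with general function approximations. arXiv:2207.02992, 2022.
2. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
3. A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
4. A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
5. A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
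6. A. Cutkosky, C. Dann, A. Das, C. Gentile, A. Pacchiano, M. Purohit. Dynamic balancing for model selection in bandits and RL. ICML, 2021.
7. T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
8. T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
9. Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.
10. J. Lee, A. Pacchiano, V. Muthukumar, W. Kong, E. Brunskill. Online model selection for reinforcement learning with function approximation. AISTATS, 2021.
11. S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
12. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
13. D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
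14. S. Krishnamurthy, A. Propp, S. Athey. Towards costless model selection in contextual bandits: a bias-variance perspective. AISTATS, 2024.
15. N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
16. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. COLT, 1995.
17. O. Goldreich. *Introduction to Property Testing.* Cambridge University Press, 2017.
18. Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
19. H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
20. J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM J. Computing, 1993.
21. C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.

# Supplementary Material

## A Proofs for Bandits

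### A.1 Two consequences of bounded eluder dimension

In this subsection $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $d=\dim_{\mathcal E}(\mathcal F,1/T)$.

**Lemma 3.** $\log\mathcal N(\mathcal F,1/T,\|\cdot\|_\infty)\le d\log\lceil T\sqrt d\rceil$.

*Proof.* Partition $\mathcal F$ recursively. If two functions in a cell differ by more than $1/T$ at some point $x$, split the cell according to the value at $x$, using $\lceil T\sqrt d\rceil$ intervals of equal length.

A splitting point used at depth $n\le d$ is $1/T$-independent of the $n$ splitting points above it. Hence no cell at depth $d$ is split. There are at most $\lceil T\sqrt d\rceil^d$ leaves, and each has diameter at most $1/T$. ∎

**Lemma 4 (Witness sets).** For any function $\hat f$, any $Y\subseteq\mathcal X$ and any $\gamma\ge2/T$, some $W\subseteq Y$ with $|W|\le d+1$ satisfies (1) for $\mathcal F$.

*Proof.* Build $W=\{x_1,x_2,\dots\}$ greedily, starting from the empty set. If (1) fails for $\{x_1,\dots,x_{i-1}\}$, choose $f_i\in\mathcal F$ and $x_i\in Y$ with
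$$\sum_{l<i}(f_i-\hat f)^2(x_l)\le\gamma^2/9,\qquad|f_i-\hat f|(x_i)>\gamma .$$
Suppose this continues for $n$ steps. For $i<n$, the triangle inequality gives
$$\sum_{l<i}(f_i-f_n)^2(x_l)\le(2\gamma/3)^2,\qquad|f_i-f_n|(x_i)>2\gamma/3 .$$
So each of $x_1,\dots,x_{n-1}$ is $(2\gamma/3)$-independent of its predecessors, and $n-1\le d$. ∎

The predictor $\hat f$ need not belong to $\mathcal F$. This is what allows us to audit a median.

### A.2 Proof of Lemma 1

Write $d=d_j$ and $e=f^*-\hat f$. By (B1), $\Delta\ge p_j/T\ge\sqrt{d/T}$. Hence $\tau\ge1/(100\iota\sqrt T)\ge2/T$.

**Accuracy of the checks.** At most $T$ checks are started. Each has $|\bar y-f^*(x)|>a$ with conditional probability at most $2\exp(-\iota/2)$. So with probability at least $1-\delta/2$, every completed check satisfies:

- An upward alarm implies $e(x)>a$, and a downward alarm implies $e(x)<-a$.
- No alarm implies $|e(x)|\le3a$.

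Property (C1) follows, because a returned arm has $f^*(x)\ge\hat f(x)-3\Delta\ge v+\Delta$. In particular $v\le1$ throughout.

**Large errors are detected.** Consider a scale $\gamma$ in step B at which $\sum_{W_\gamma}e^2\ge\gamma^2/36$. We have $\sum_{s\le|W_\gamma|}1/s\le\iota$. So for some $s\le|W_\gamma|$, at least $s$ arms of $W_\gamma$ satisfy
$$|e(x)|\ge b:=\frac{\gamma}{6\sqrt{s\iota}} .$$
Take the dyadic $a\in(b/8,b/4]$. A check of any of these arms at precision $a$ raises an alarm. Since $|W_\gamma|\le2d$,
$$\frac{a^2}{\tau_\gamma^2}\ge\frac{10^4\,\iota d}{2304\,s}\ge\frac{\iota|W_\gamma|}{s}\ge1 .$$
Thus precision $a$ is on the audit's list. The prefix checked at that precision misses all $s$ arms with probability at most $\exp(-\iota)$, because $e$ and $W_\gamma$ are fixed before the order is drawn.

At most $T$ nonempty witness sets are used. After excluding a further event of probability $\delta/2$, every audit that passes therefore has
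$$\sum_{W_\gamma}e^2<\gamma^2/36\quad\text{for all }\gamma .\tag{2}$$
We work on these events from now on.

**A passed audit bounds the optimum.** Suppose $\varepsilon_j\le\tau/2$, and take $f\in\mathcal F_j$ within $\tau$ of $f^*$. By (2), the Euclidean norm of $f-\hat f$ on $W_\gamma$ is at most $\gamma/6+\sqrt{2d}\,\tau\le\gamma/3$. By (1), $|f-\hat f|\le\gamma$ on $Y_\gamma$.

Given an arm $x$, let $\gamma$ be the smallest scale with $x\in Y_\gamma$. It exists because $Y_1=\mathcal X$.

- If $\gamma=\Delta$, then $f(x)\le\hat f(x)+\Delta\le v+5\Delta$, since step A did not apply.
- If $\gamma>\Delta$, then $x\notin Y_{\gamma/2}$. So $\hat f(x)<v-\gamma$ and $f(x)\le v$.

In both cases $f^*(x)\le v+6\Delta$.

**Cost of one audit.** An arm checked at precision $a<1$ has already been checked at precision $2a$ without an alarm. So $|e(x)|\le6a$ during every check, and this is trivially true for $a=1$ as well.

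In step A, each pull costs at most $8\Delta+6a\le14a$. The total is $O(\iota/\Delta)$.

In step B, fix $\gamma$ and $a$. Each pull costs at most $14\gamma+6a$, and the number of pulls is at most
$$4\iota\min\{d/a^2,\;1/\tau_\gamma^2\}.$$
Use the first bound when $a>\gamma$ and the second when $a\le\gamma$. The product is $O(\iota^3d/\gamma)$ in both cases. Summing over $O(\iota)$ precisions and over dyadic $\gamma\ge\Delta$, an audit costs $O(\iota^4d/\Delta)$. The bound also holds for every initial segment of the audit.

**Number of audits.** By construction there are at most $O(h_j+\log M)$ audits.

Now suppose $\varepsilon_i\le\tau/2$ for some $i\le j$. Some candidate in $G_i$ is then within $\varepsilon_i+1/T\le\tau$ of $f^*$. An upward alarm at $x$ implies $f^*(x)>\hat f(x)+\tau$, because all precisions are at least $\tau$. So this candidate survives the alarm, and the same holds for downward alarms.

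The total weight starts at no more than $1$, and each alarm removes at least half of what remains. Hence there are at most $\log_2(M\exp(h_i))$ alarms. This proves (C3).

With $i=j$, it also shows that the challenge exhausts neither its candidates nor its allowance of audits. It therefore ends with a returned arm or a passed audit, which proves (C2). ∎

### A.3 Regret Bound of `AuBL` (Proof of Theorem 1)

We may assume $T\ge(200\iota)^2$, since the bound is trivial otherwise. It suffices to treat the classes kept after thinning. Every dropped class is contained in a kept class whose $p$ and $d$ are at most twice as large, and thinning cannot increase $\Psi_p$.

Work on the event of Lemma 1. Fix $m$ and set
$$\Delta_m=\max\{p_m/T,\;200\,\iota\sqrt{d_m}\,\varepsilon_m\}.$$
By (C1), the incumbent always has mean at least $v$.

We claim that $\sup f^*-v\le6\Delta$ at the end of each level $\Delta\ge\Delta_m$. At the start of the level the gap is at most $12\Delta$, by induction or because $\Delta=1$. Class $m$ takes part in this level and has $\varepsilon_m\le\tau/2$. Each of its six challenges either reduces the gap by $\Delta$ or shows, by (C2), that the gap is already at most $6\Delta$. Other challenges never increase the gap. This proves the claim.

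It follows that the gap is at most $12\max\{\Delta,\Delta_m\}$ during every level $\Delta$, and at most $12\Delta_m$ in step 3. Therefore
$$\mathcal R_T\le12\Delta_mT+\text{total cost of all challenges}.\tag{3}$$

There are $O(\iota^2)$ challenges, and each has $\Delta\ge p_j/T$. We apply (C3), omitting logarithmic factors.

- If $j\le m$, the cost is at most $h_jd_jT/p_j\le p_j\le p_m$.
- If $j>m$ and $\varepsilon_m\le\tau/2$, the cost is at most $h_md_jT/p_j\le p_m$.
- If $j>m$ and $\varepsilon_m>\tau/2$, then $p_j\le\Delta T<200\iota\sqrt{d_j}\,\varepsilon_mT$. The cost is at most $h_jd_jT/p_j\le\Psi_p(200\iota\varepsilon_m)$.

Substituting in (3) proves the theorem. ∎

### A.4 A Hard Family

One construction gives all of our lower bounds. We describe it with contexts, so that it also applies to MDPs.

In each round a context $s$ is drawn uniformly from $[S]$ and shown to the learner. The learner picks $a\in\{0\}\cup[N]$ and receives a Bernoulli reward with mean $f^*(s,a)$. Regret is measured against the best action for each context. The case $S=1$ is a bandit.

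Let $T$ be large, let $N\ge T^{200}$ be even, and let $S\le N$. Fix $D\ge1$ and $0<\Delta\le1/10$, and put
$$\rho=\frac{\Delta}{\sqrt D},\qquad k=\Big\lfloor\frac{\log N}{8\log T}\Big\rfloor\ge25 .$$

Action $0$ is *safe*: it has mean $\frac12+2\Delta$ under every model. The other actions are *risky*. Let $Z=[S]\times[N]$. Given sign functions $\xi_\theta:Z\to\{\pm1\}$ for $\theta\in[N]$, define on $Z$
$$f_0=\tfrac12,\qquad g_\theta=\tfrac12+\rho\,\xi_\theta,\qquad f_\theta(s,a)=g_\theta(s,a)+4\Delta\mathbf 1\{a=\theta\}.$$
We call $\theta$ the *peak* of $f_\theta$. Split $[N]$ into equal halves $\Theta_0$ and $\Theta_1$, and set
$$\mathcal G=\{f_0\}\cup\{g_\theta:\theta\in\Theta_0\},\qquad\mathcal F=\mathcal G\cup\{f_\theta:\theta\in\Theta_1\}.$$

The faint sign patterns keep the eluder dimension small despite the many possible peaks. They are nevertheless expensive to read. We choose them with two properties.

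- **(P1)** For each nonempty $A\subseteq Z$ with $|A|\le k$, the average of $\prod_{z\in A}\xi_\theta(z)$ over either half has absolute value at most $N^{-1/3}$.
- **(P2)** Let $r\ge40\log N$. For every forest on $[N]$ with $r$ edges, and every $r$ distinct points of $Z$, some edge $\{\theta,\theta'\}$ has $\xi_\theta\ne\xi_{\theta'}$ at more than $r/4$ of the points.

Independent uniform signs have both properties with positive probability. By Hoeffding's inequality, (P1) fails with probability at most $4N^{2k}\exp(-N^{1/3}/4)$.

For (P2), fix a forest and a set of points. The $r^2$ disagreement indicators are independent fair bits, because a forest has no cycles. At most a quarter of them equal one with probability at most $\exp(-r^2/8)\le N^{-5r}$. There are at most $N^{4r}$ choices for each $r$, so a union bound suffices.

**Lemma 5 (Eluder dimension).** There is a universal $C_1\ge1$ such that, at every scale, $\mathcal F$ has eluder dimension at most $C_1(D+\log N)$ and $\mathcal G$ has eluder dimension at most $C_1\log N$.

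*Proof.* Let $z_1,\dots,z_n$ be a sequence in which every term is $\alpha$-independent of its predecessors. Dropping the first term of a sequence from Definition 1 gives such a sequence. Fix a witnessing pair of functions for each term. The points are distinct and lie in $Z$. Also $\alpha<6\Delta$, since no two functions differ by more than $6\Delta$.

A pair containing $f_0$ differs by at least $\rho$ everywhere on $Z$. It can witness $z_i$ only if $i\le36D+1$. We may assume $n\ge74D$. Then the pairs with $i>n/2$ avoid $f_0$, and we regard them as the edges of a multigraph $\Gamma$ on $[N]$.

For such a pair, the absolute difference at $(s,a)$ is at least $2\Delta$ if $a$ is the peak of one of its members. Otherwise it is $0$ or $2\rho$, according to whether the signs agree or disagree.

We claim that $\Gamma$ contains a forest with $r=\lfloor n/36\rfloor$ edges.

*Case 1: $\alpha<2\rho$.* Pair $i$ agrees exactly at all earlier points and differs at $z_i$. Suppose $\Gamma$ has a cycle, and let $i$ be its earliest edge. All other edges of the cycle agree at $z_i$, which forces pair $i$ to agree there too. So $\Gamma$ is itself a forest.

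*Case 2: $\alpha\ge2\rho$.* For $i>n/2$, the action of $z_i$ must be the peak of a member of pair $i$. A given peak occurs at most nine times among these indices. Indeed, the pair at its last occurrence differs by at least $2\Delta$ at each earlier occurrence, while $\alpha^2<36\Delta^2$. So $\Gamma$ has at least $n/18$ non-isolated vertices, and a spanning forest has at least $n/36$ edges.

Every edge of this forest comes after $z_1,\dots,z_r$. Its signs therefore disagree at no more than $\alpha^2/(4\rho^2)\le9D$ of these points. By (P2), $r<\max\{40\log N,36D\}$. This proves the bound for $\mathcal F$.

For $\mathcal G$ we always have $\alpha<2\rho$. A pair containing $f_0$ can then occur only for $i\le4$, and Case 1 applies with no disagreements. So (P2) gives $r<40\log N$. ∎

**Lemma 6 (Cost of ruling out a peak).** Suppose an algorithm has expected regret less than $\Delta T/2$ on every $f_\theta$ with $\theta\in\Theta_1$.

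- **(i)** It has expected regret at least $kD/(100\Delta)$ on some $g_\theta$ with $\theta\in\Theta_0$.
- **(ii)** If $S=200T^2$, it has expected regret at least $kD/(100\Delta)$ on $f_0$.

*Proof.* Let $n=\min\{T,\lfloor k/(25\rho^2)\rfloor\}$. Let $E$ be the event that the algorithm makes at most $n$ risky pulls in its $T$ rounds.

Stop the transcript just before risky pull $n+1$. If the $T$ rounds end first, append rounds with action $1$ until there have been exactly $n$ risky pulls. The resulting transcript has at most $2T$ rounds and determines $E$. Let $z_1,\dots,z_n$ be its risky points, and let $Y_1,\dots,Y_n\in\{\pm1\}$ encode their rewards.

*Step 1: the two halves look alike.* Let $\mathbb P_0$ be the law of the transcript under $f_0$. For any $\xi:Z\to\{\pm1\}$, the law under $\frac12+\rho\xi$ has density
$$L_\xi=\prod_{t\le n}\big(1+2\rho Y_t\xi(z_t)\big)=\sum_{I\subseteq[n]}(2\rho)^{|I|}\prod_{t\in I}Y_t\xi(z_t)$$
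with respect to $\mathbb P_0$.

Under $\mathbb P_0$ the variables $Y_t\xi(z_t)$ are independent uniform signs, however the points are chosen. The terms of the sum are therefore orthogonal. The part with $|I|>k$ has second moment
$$\sum_{r>k}(4\rho^2)^r\binom nr\le\sum_{r>k}(12\rho^2n/r)^r\le2^{-k}.$$

The part with $|I|\le k$ has at most $(n+1)^k\le N^{1/4}$ terms. For a fixed transcript, each term is a parity of at most $k$ values of $\xi$, times a coefficient of absolute value at most one. By (P1), averaging this part over $\{\xi_\theta:\theta\in\Theta_b\}$ or over uniformly random $\xi$ gives results that differ by at most $N^{1/4-1/3}$.

Let $Q_b$ be the mixture of the laws under $g_\theta$ for $\theta\in\Theta_b$. Let $Q$ be the mixture over uniform $\xi$. We have shown that
$$\mathrm{TV}(Q_b,Q)\le\tfrac12N^{-1/12}+2^{-k/2}\le0.01\qquad(b=0,1).\tag{4}$$

If no context repeats, the average of $L_\xi$ over uniform $\xi$ equals $1$. When $S=200T^2$, a repeat has probability at most $0.01$, so
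$$\mathrm{TV}(\mathbb P_0,Q)\le0.01 .\tag{5}$$

*Step 2: the peak is not found.* Let $B_\theta$ be the event that the transcript contains action $\theta$. The average of $\mathbb P_0(B_\theta)$ over $\Theta_1$ is at most $2n/N$. Also
$$\mathbb E_0L_\xi^2=(1+4\rho^2)^n\le\exp(k)\le N^{1/8}.$$
By Cauchy–Schwarz, the average of $\mathbb P_{g_\theta}(B_\theta)$ over $\Theta_1$ is at most $(2TN^{-7/8})^{1/2}\le0.01$.

*Step 3: conclusion.* Under $f_0$ or any $g_\theta$, each risky pull has regret at least $\Delta$. Outside $E$, the regret is therefore at least $k\Delta/(25\rho^2)=kD/(25\Delta)$.

If (i) fails, Markov's inequality gives $Q_0(E)\ge3/4$. If (ii) fails, it gives $\mathbb P_0(E)\ge3/4$. In either case $Q_1(E)\ge0.73$, by (4) and (5).

The laws under $g_\theta$ and $f_\theta$ coincide outside $B_\theta$. So the average of $\mathbb P_{f_\theta}(E\setminus B_\theta)$ over $\Theta_1$ is at least $0.72$. On this event the peak is never played, and every round has regret at least $\Delta$. Some $f_\theta$ thus has expected regret at least $0.72\,\Delta T$, a contradiction. ∎

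**Choice of parameters.** Given $C\log T\le h\le d$, take
$$D=\frac{d}{2C_1},\qquad N=2\Big\lfloor\tfrac12\exp\Big(\frac h{2C_1}\Big)\Big\rfloor .$$
For large $C$ we have $D\ge1$, $N\ge T^{200}$ and $kD\ge c\,hd/\log T$. Both classes have entropy at most $h$. By Lemma 5, $\mathcal F$ has eluder dimension at most $d$, and $\mathcal G$ has eluder dimension at most $h$. We call this the *$(d,h)$ family*.

### A.5 Lower Bounds (Proof of Theorem 2)

Take $S=1$ throughout.

**(a)** Use the $(d_j,h_i)$ family with $\Delta=3p_j/T$. Set
$$\mathcal F_m=\{f_0\}\ \ (m<i),\qquad\mathcal F_m=\mathcal G\ \ (i\le m<j),\qquad\mathcal F_m=\mathcal F\ \ (m\ge j).$$
This hierarchy has complexity $(d,h)$, because $h_i\le d_i$ and both sequences are nondecreasing. Since $p_j<\Delta T/2$ and $\mathcal G\subseteq\mathcal F_i$, Lemma 6(i) gives the claim.

**(b)** Use the $(d_j,h_j)$ family with the same $\Delta$. Set $\mathcal F_m=\{f_0\}$ for $m<j$ and $\mathcal F_m=\mathcal F$ for $m\ge j$. The function $g_\theta$ from Lemma 6(i) has the stated regret. Its distance from $f_0\in\mathcal F_1$ is $\rho\le Cp_j/(T\sqrt{d_j})$.

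**(c)** Use the hierarchy of (b) with $j=m$ and $\Delta=\min\{1/10,\varepsilon\sqrt D\}$. For $\theta\in\Theta_1$, the function $f_0+4\Delta\mathbf 1\{a=\theta\}$ is within $\rho\le\varepsilon$ of $f_\theta$. It behaves as $f_0$ until $\theta$ is played. For uniform $\theta$, that happens with probability at most $2T/N$. Otherwise the regret is at least $2\Delta T$. ∎

### A.6 Proofs of the Corollaries

*Corollary 1.* For sufficiency, apply Theorem 1 with $\delta=1/T$. In the realizable case $\Psi_p(0)=0$. Under (B2), every index $j$ in the maximum defining $\Psi_p(\varepsilon)$ satisfies
$$h_jd_jT/p_j\le p_1+\sqrt{d_1/d_j}\;p_j\le p_1+\sqrt{d_1}\,\varepsilon T .$$
So $\Psi_p$ is absorbed by the other two terms.

For necessity, Theorem 2(a) gives (B1) up to a factor $O(\log T)$. Comparing Theorem 2(b) with the guarantee $p_1+\sqrt{d_1}\,\varepsilon_1T$ gives (B2) up to the same factor. ∎

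*Corollary 2.* Both targets satisfy (B1), because $h_i\le d_i$.

For the first target, every $j$ in the maximum defining $\Psi_p(\varepsilon)$ has $d_j\le\varepsilon^2T$. Hence $\Psi_p(\varepsilon)\le\varepsilon^2T^{3/2}$. Also $2\sqrt{d_m}\,\varepsilon T\le d_m\sqrt T+\varepsilon^2T^{3/2}$. The second target satisfies $p_j^2/\sqrt{d_j}\ge h_jd_jT$, and hence (B2).

For minimality, omit logarithmic factors. Condition (B1) with $i=1$ forces $p_j\gtrsim d_j\sqrt T$. Condition (B2) forces
$$p_j\gtrsim\min\{h_jd_j,\;d_j^{3/4}h_j^{1/2}\}\sqrt T=d_j^{3/4}h_j^{1/2}\sqrt T .\qquad∎$$

## B Proofs for MDPs

We use the pigeonhole lemma for the eluder dimension from [2], in the form given in [21]. Suppose $\mathcal M$ has range $[0,H]$ and $\dim_{\mathcal E}(\mathcal M,\alpha)\le d$. If $f_k,f_k'\in\mathcal M$ satisfy $\sum_{i<k}(f_k-f_k')^2(z_i)\le B$ for all $k\le n$, then
$$\sum_{k\le n}|f_k-f_k'|(z_k)=O\big(\sqrt{Bdn}+H\min\{d,n\}+n\alpha\big).\tag{6}$$

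### B.1 Proof of Lemma 2

At most $K$ challenges are started. The choice of $\iota$ allows a union bound over all of them in each concentration statement below.

**Confidence sets under misspecification.** Suppose $\varepsilon_j\le\tau/2$, and fix $P^\circ\in\mathcal P_j$ within $\tau$ of $P^*$. Write $z_t=(s,a,V)$ for the regression inputs of the current challenge, and $\|\cdot\|$ for the Euclidean norm over those collected so far. The regression noise $\eta_t$ is a martingale difference bounded by $H$.

Apply the exponential supermartingale inequality to each member of a $1/T$-cover of $\mathcal P_j$. There are at most $T$ transitions, so passing from the cover to the whole family costs $O(H^2)$. We obtain, for all $P\in\mathcal P_j$ and all times,
$$\Big|2\sum_t\eta_t(f_P-f_{P^*})(z_t)\Big|\le\tfrac12\|f_P-f_{P^*}\|^2+\beta_0,\qquad\beta_0=O(H^2(h_j+\iota)).$$

The squared loss of $\hat P$ is at most that of $P^\circ$, and $\|f_{P^\circ}-f_{P^*}\|^2\le nH^3\tau^2$. Hence
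$$\|f_{\hat P}-f_{P^*}\|^2\le3nH^3\tau^2+4\beta_0,\qquad\|f_{\hat P}-f_{P^\circ}\|^2\le8nH^3\tau^2+8\beta_0\le\beta .$$
So $P^\circ$ always lies in the confidence set.

**Regret of the base algorithm.** Let $P_k$ be the optimistic kernel of episode $k$, with value functions $V^k_\ell$. The optimal values under $P^\circ$ and $P^*$ differ by at most $H^2\tau$. Optimism and the Bellman equations give
$$V_1^*(s_1)-V_1^{\pi^k}(s_1)\le2H^2\tau+\mathbb E^{\pi^k}\sum_{\ell=1}^{H}(f_{P_k}-f_{P^\circ})(s_\ell,a_\ell,V^k_{\ell+1}).$$

Sum over episodes. By Azuma's inequality, replacing the expectations by their realized values costs $O(H^2\sqrt{n\iota})$. Since $\|f_{P_k}-f_{P^\circ}\|^2\le4\beta$ on earlier episodes, we may apply (6) separately at each step $\ell<H$. The last step contributes zero.

After division by $H$, the regret over any initial segment of the run is at most
$$O\big(H\sqrt{d_jh_j\iota n}+H^{3/2}\sqrt{d_j}\,\tau n\big)\le n\Delta,\tag{7}$$
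by the choice of $\kappa$.

**Properties of the challenge.** Whatever the value of $\varepsilon_j$, Azuma's inequality shows that the cumulative return stays within $\sqrt{n\iota}\le n\Delta$ of the cumulative value of the policies played. A returned mixture therefore has value at least $v+\Delta$, which is (C1).

The abort rule bounds the cost by
$$12n\Delta+(2n\Delta+1)+n\Delta=O(\kappa^2h_jd_j/\Delta).$$

Finally, suppose $\varepsilon_j\le\tau/2$ and the optimal value exceeds $v+6\Delta$. By (7), the running sum in the abort rule never exceeds $2n\Delta$. If the run finishes, its average return is at least $v+4\Delta$, so it returns a mixture. This proves (C2). ∎

### B.2 Regret Bound (Proof of Theorem 3)

Condition (M) implies $h_jd_j\le K$, so thinning again leaves $O(\iota)$ classes.

The derivation of (3) used only (C1) and (C2). It applies here with
$$\Delta_m=\max\{p_m/K,\;2\kappa\sqrt{d_m}\,\varepsilon_m\}.$$
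By Lemma 2 and (M), each of the $O(\iota^2)$ challenges costs $O(\kappa^2h_jd_jK/p_j)\le O(\kappa^2p_1)$.

Sampling policies from the final mixture adds $O(\sqrt{K\iota})$, which is $\tilde O(p_1)$ because $p_1^2\ge K$. Multiplying by $H$ undoes the normalization. ∎

### B.3 Lower Bound (Proof of Theorem 4)

Take the $(d_j,h_j)$ family of Section A.4, with $K$ in place of $T$, $S=200K^2$ and $\Delta=3p_j/K$.

The states are $s_1$, the $S$ contexts, and two further states $\mathsf{good}$ and $\mathsf{bad}$. The reward is $1$ at $\mathsf{good}$ and $0$ elsewhere. To each $f\in\mathcal F$ associate the following kernel $P_f$.

- From $s_1$, every action leads to a uniformly random context.
- From context $s$, action $a$ leads to $\mathsf{good}$ with probability $f(s,a)$, and otherwise to $\mathsf{bad}$.
- From $\mathsf{good}$ or $\mathsf{bad}$, every action leads to $\mathsf{bad}$.

Let $P_0=P_{f_0}$. Set $\mathcal P_m=\{P_0\}$ for $m<j$ and $\mathcal P_m=\{P_f:f\in\mathcal F\}$ for $m\ge j$.

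Every $V\in\mathcal V_m$ has $V(\mathsf{good})=1$ and $V(\mathsf{bad})=0$. So $(P_fV-P_{f'}V)(s,a)$ equals $(f-f')(s,a)$ at context states and vanishes elsewhere. The eluder dimension of $\mathcal M_j$ is thus at most $d_j$, and $\log|\mathcal P_j|\le h_j$. The hierarchy has complexity $(d,h)$.

With $H=3$, an episode is one round of the game in Section A.4, with the same observations and the same expected regret. Since $p_j<\Delta K/2$, Lemma 6(ii) shows that the expected regret on $P_0$ is at least
$$\frac{kD}{100\Delta}\ge\frac{c\,h_jd_jK}{p_j\log K}.\qquad∎$$
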